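\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\m}{\mathfrak m}

\title[On the Weyl law for operators of neutral type]{On the Weyl law for self-adjoint functional-differential operators of neutral type on temporal trees and in bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study self-adjoint operators whose highest derivatives contain transformations of the argument. The first is the operator of the damping problem for the neutral pantograph equation on a finite temporal tree, with leading coefficients constant on the edges. We find a necessary and sufficient condition for its spectrum to be discrete. Under this condition $\sqrt{\lambda_n}=\pi n/L+O(1)$, even for the critical coefficient excluded by the known coercivity theorems. In general $L$ is not the length of the tree: it is determined by difference operators on the orbits of the delay. We then prove the leading term of the Weyl law in any dimension and for any even order. This result covers self-adjoint systems in divergence form that satisfy the G\aa rding inequality and have bounded measurable coefficients and finitely many arbitrary bi-Lipschitz transformations. Dirichlet conditions are allowed in any bounded open set, and general variational conditions in bounded Lipschitz domains.
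\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The spectral theory of quantum graphs starts from the Weyl law. The eigenvalues of the Laplacian on a compact graph satisfy $\sqrt{\lambda_n}=\pi n/L+O(1)$, where $L$ is the total length of the graph \cite{BK}.

Operators on graphs with a global delay, which passes through the vertices, were introduced by Buterin \cite{B1} in connection with inverse spectral problems. Self-adjoint operators of this kind arise in the problem of damping a control system with aftereffect. On an interval this problem goes back to Krasovskii \cite{Kr} and, for equations of neutral type, to Skubachevskii \cite{Sk}. Buterin \cite{B2,B3} posed it on temporal trees, whose branches represent scenarios of the process.

For a delay proportional to time, one minimizes the energy $\|\ell y\|^2$, where
\[
\ell y(t)=y'(t)+ay'(q^{-1}t)+by(t)+cy(q^{-1}t),\qquad q>1.
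\]
The optimal trajectory is governed by the operator $\mathcal L=\ell^*\ell$. On an interval its principal part is
\[
-\bigl((1+a^2q)y'(t)+ay'(q^{-1}t)+aqy'(qt)\bigr)'.
\]
Rossovskii \cite{R1} studied this problem on an interval. Lednov treated the case $a=0$ on a tree \cite{L1}, and the neutral case on a star \cite{L2}, with coefficient $a_1$ on the incoming edge and $a_2,\dots,a_m$ on the outgoing ones.

\begin{theorem}[\cite{R1,L2}]\label{T0}
Let the coefficients be constant on the edges. On an interval assume that $|a|\ne q^{-1/2}$. On a star assume that $|a_1|\ne q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$. Then the energy is coercive in $W_2^1$ under the homogeneous boundary conditions, and the damping problem has a unique solution.
\end{theorem}

In this situation $\mathcal L$ has discrete spectrum, and one may ask for its Weyl law. The question also has a meaning in control terms: $\lambda_{n+1}^{-1/2}$ is the Kolmogorov $n$-width in $L_2$ of the set of deviations from the optimal trajectory that cost at most one additional unit of energy.

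The same question arises for every elliptic equation with transformed arguments in the principal part. Spectral asymptotics of strongly elliptic differential-difference operators, where the transformations are translations, were obtained by Pod'yapol'skii and Skubachevskii \cite{PS}. For contractions, discreteness of the spectrum and its stability under deformations of the domain are known \cite{R1,R2,RT}. Eigenvalue asymptotics are available when the contraction enters a lower-order term \cite{Po}. Weyl laws for classical pseudodifferential operators with operator-valued symbols are proved in \cite{MXZ}. To our knowledge, none of the existing results gives the leading term for $\mathcal L$. The difficulty is that a contraction has infinite orbits and changes frequencies, so that the principal part couples infinitely many scales.

We prove two results.

Theorem \ref{T1} concerns $\mathcal L$ on any finite tree, with $a$ constant on each edge. It gives a criterion for discreteness of the spectrum and, whenever the criterion holds, the formula
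\begin{equation}\label{sharp}
\sqrt{\lambda_n}=\frac{\pi n}{L}+O(1)
\end{equation}
with an explicit effective length $L$. On a star the criterion reads: $|a_1|<q^{-1/2}$ or $|a_2|+\dots+|a_m|>0$. Thus the critical value $|a_1|=q^{-1/2}$ is included. In contrast to ordinary quantum graphs, the leading term can depend on the probabilities of the scenarios.

Theorem \ref{T2} concerns self-adjoint systems of order $2p$ in divergence form in a bounded open set $\Omega\subset\R^d$, which is assumed Lipschitz unless the boundary conditions are Dirichlet. The coefficients are bounded and measurable, the principal part contains finitely many bi-Lipschitz transformations, and the G\aa rding inequality is assumed. Then the number $N(\lambda)$ of eigenvalues not exceeding $\lambda$ satisfies
\[
N(\lambda)\sim\frac{\lambda^{d/2p}}{(2\pi)^d}\int_\Omega\int_{\R^d}\tr\bigl[\one_{[0,1]}(\sigma(x,\xi))\bigr]_{xx}\,d\xi\,dx .
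\]
Here $\sigma(x,\xi)$ is a self-adjoint, generally unbounded, operator on the orbit of $x$. The transformations need not commute, preserve volume or have finite orbits, and no condition is imposed on the pseudogroup they generate. Without transformations this is the Weyl law for nonsmooth coefficients, due to Birman and Solomyak \cite{BS}.

Several tools come from earlier work. Rewriting a function as a vector indexed by an orbit is the standard device of \cite{Sk,R1}. The operator $\sigma$ is a measurable version of the trajectory symbol of Fredholm theory \cite{AL,SS}. For isometries, the appearance of the operator on an orbit in a high-frequency limit is familiar from \cite{LPS}. Our derivation of the Weyl law by rescaling at almost every point follows the strategy used for metric measure spaces in \cite{AHT}.

Section 2 states the spectral problem on a tree. Section 3 reduces it to a problem for a string with summable jumps, and Section 4 proves \eqref{sharp}. Section 5 treats general transformations. The proof of its main theorem is independent of Sections 2--4.

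\section{Statement of the spectral problem on a temporal tree}

In Sections 2--4 all function spaces are real. Let $\Gamma$ be a compact metric tree with edges $e_1,\dots,e_m$ of lengths $T_1,\dots,T_m$. Its root $o$ belongs only to $e_1$, which we identify with $[0,T_1]$. The other boundary vertices are called leaves. For $t\in\Gamma$ let $|t|$ be the distance to the root, and let $\theta t$ be the point of the path $[o,t]$ with $|\theta t|=q^{-1}|t|$.

As in \cite{L2}, we assume that for each leaf $t^*$ the segment $[\theta t^*,t^*]$ contains no other vertex. Let $\Gamma_0$ be the union of these segments and $\widetilde\Gamma$ the closure of $\Gamma\setminus\Gamma_0$.

Let $a(t)=a_j\in\R$ and $\alpha(t)=\alpha_j>0$ on $e_j$, and let $b,c\in L_\infty(\Gamma)$. In the stochastic interpretation, $\alpha_j$ is the probability that the process passes along $e_j$. Derivatives are taken in the direction away from the root. Put
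\begin{gather*}
\ell^0y(t)=y'(t)+a(t)y'(\theta t),\qquad \ell^1y(t)=b(t)y(t)+c(t)y(\theta t),\qquad \ell=\ell^0+\ell^1,\\
\|y\|^2=\int_\Gamma\alpha y^2\,dt,\qquad \mathcal J(y)=\|\ell y\|^2,\qquad \mathcal J_0(y)=\|\ell^0y\|^2 .
\end{gather*}
Let $\mathcal W$ consist of the continuous functions on $\Gamma$ that belong to $W_2^1$ on each edge and vanish at $o$ and on $\Gamma_0$.

If $y_n\in\mathcal W$ and $\|y_n\|\to0$, then $\ell y_n\to0$ in the sense of distributions outside a finite set. Hence $\mathcal J$ is closable in $L_2(\widetilde\Gamma)$. We denote by $\mathcal L$ the self-adjoint operator of its closure. On a star, under the hypotheses of Theorem \ref{T0}, the equation $\mathcal Ly=\lambda y$ is the boundary value problem of \cite{L2}, including its Kirchhoff condition, with zero initial value and right-hand sides $\lambda\alpha_jy_j$.

For a nonnegative quadratic form $\mathfrak a$ on a linear subspace $\mathcal D$ of a Hilbert space, put
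\[
\lambda_n(\mathfrak a,\mathcal D)=\inf_{\mathcal E\subset\mathcal D,\ \dim\mathcal E=n}\ \max_{y\in\mathcal E,\ \|y\|=1}\mathfrak a(y).
\]
These numbers do not change when the form is closed. The associated operator has discrete spectrum if and only if they tend to infinity, and then they are its eigenvalues. If $\mathcal D'\subset\mathcal D$ has finite codimension $k$, then
\begin{equation}\label{codim}
\lambda_n(\mathfrak a,\mathcal D)\le\lambda_n(\mathfrak a,\mathcal D')\le\lambda_{n+k}(\mathfrak a,\mathcal D).
\end{equation}
So finitely many linear conditions do not affect a relation of the form \eqref{sharp}. Write $\lambda_n=\lambda_n(\mathcal J,\mathcal W)$ and $\lambda_n^0=\lambda_n(\mathcal J_0,\mathcal W)$. Since $\ell^1$ is bounded in $L_2$,
\begin{equation}\label{lower}
\Bigl|\sqrt{\lambda_n}-\sqrt{\lambda_n^0}\Bigr|\le\|\ell^1\|.
\end{equation}

We now describe the orbits of the delay. Let $[0,\tau]=e_1\cap\widetilde\Gamma$. For $s\in(q^{-1}\tau,\tau)$ put
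\[
O_s=\{z\in\Gamma:\ |z|=q^{-k}s\ \text{for some integer }k=k(z)\}.
\]
For each $k\ge0$ exactly one point of $O_s$ has $k(z)=k$. We denote it simply by $k$, and call the set of these points the \emph{ray}. The rest of $O_s$ is finite.

Only finitely many of the sets $O_s$ contain a vertex. The corresponding values of $s$ divide $(q^{-1}\tau,\tau)$ into intervals
\[
F_i=(s_{i-1},s_i),\quad i=1,\dots,r,\qquad s_0=q^{-1}\tau,\quad s_r=\tau .
\]
As $s$ runs over $F_i$, each point $z=z(s)$ of $O_s$ sweeps out an interval, which we call a \emph{cell}. A cell lies in one edge, and either in $\Gamma_0$ or in $\widetilde\Gamma$. We therefore identify all $O_s$, $s\in F_i$, with one set $O^i$, and put $\widetilde O^i=O^i\cap\widetilde\Gamma$.

For a finitely supported vector $w$ on $\widetilde O^i$ we always write $v_z=q^{k(z)}w_z$, and put $v_z=0$ for $z\in O^i\cap\Gamma_0$. Define
\begin{equation}\label{form}
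\m_i(w)=\sum_{z\in O^i}(v_z+\beta_zv_{\theta z})^2,\qquad \beta_z=a(z)\sqrt{\frac{q\,\alpha(z)}{\alpha(\theta z)}} .
\end{equation}
On the ray, $\beta_z=\beta:=a_1\sqrt q$.

This form is given by a symmetric matrix with finitely many nonzero entries in each row. We keep the notation $\m_i$ for its closure in $l_2(\widetilde O^i)$ and denote the associated Friedrichs operator by $M_i$. It acts by the same matrix, on those $w\in\dom\m_i$ whose image lies in $l_2$. In particular,
\begin{equation}\label{row}
(M_iw)_k=q^k\bigl((1+\beta^2)v_k+\beta v_{k-1}+\beta v_{k+1}\bigr),\qquad k\ge1 .
\end{equation}

\begin{definition}
\emph{Condition} (D) holds if either $|a_1|<q^{-1/2}$, or for each $i$ there is $z\in O^i\cap\Gamma_0$ such that $a(\theta^lz)\ne0$ for all $l\ge0$. Under this condition the \emph{effective length} is
\begin{equation}\label{L}
L=\sum_{i=1}^r|F_i|\,\Tr M_i^{-1/2}.
\end{equation}
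\end{definition}

Lemma \ref{L1} will show that $L$ is finite. If $a\equiv0$, then $L$ is the total length of $\widetilde\Gamma$.

\begin{example}
Each segment $[\theta t^*,t^*]$ contains exactly one point of $O^i$. Hence (D) always holds on an interval. On a star with $m\ge2$ it holds if and only if $|a_1|<q^{-1/2}$ or $|a_2|+\dots+|a_m|>0$.
\end{example}

\section{Reduction to a string with jumps}

Throughout this section we assume (D). Diagonalizing the operators $M_i$ will split the equation into infinitely many strings coupled at their ends. The main point is that these strings can be arranged in a single chain, up to a summable error in the coupling.

\begin{lemma}\label{L1}
For $w\in\dom\m_i$ and $z\in\widetilde O^i$,
\begin{equation}\label{hardy}
v_z^2\le C(1+|k(z)|)\,\m_i(w).
\end{equation}
The operator $M_i$ has discrete spectrum $0<\mu_{i,1}\le\mu_{i,2}\le\dots$, and
\begin{equation}\label{growth}
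\mu_{i,\nu}\ge C^{-1}\nu^{-1}q^{2\nu}.
\end{equation}
Its orthonormal eigenvectors $\psi_{i,\nu}$ satisfy
\begin{equation}\label{decay}
(\psi_{i,\nu})_z=O(\mu_{i,\nu}^{-A})\quad\text{for each fixed $z$ and each $A\in\mathbb N$}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{hardy} for finitely supported $w$. Put $\varepsilon_z=v_z+\beta_zv_{\theta z}$, so that $\|\varepsilon\|^2=\m_i(w)$.

If $|\beta|<1$, then $v_k=\sum_{l\ge0}(-\beta)^l\varepsilon_{k+l}$, whence $|v_k|\le C\|\varepsilon\|$ on the ray. If $|\beta|\ge1$, take the point $z$ from (D). Starting from $v_z=0$, we express $v_{\theta z},v_{\theta^2z},\dots$ successively through $\varepsilon$. After finitely many steps this gives $|v_0|\le C\|\varepsilon\|$. Moreover $|v_{k+1}|\le|v_k|+|\varepsilon_k|$, so $|v_k|\le(C+\sqrt k)\|\varepsilon\|$. In both cases the finitely many coordinates off the ray are estimated from $v_z=\varepsilon_z-\beta_zv_{\theta z}$. This proves \eqref{hardy}.

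It follows that $\|w\|^2\le C\m_i(w)$. If $k\ge1$ and $w_z=0$ whenever $k(z)<k$, then even $\|w\|^2\le Ckq^{-2k}\m_i(w)$. Such $w$ form a subspace of codimension $k+O(1)$, so the minimax principle gives \eqref{growth}.

Finally, $M_i$ preserves finitely supported vectors. Hence $\mu_{i,\nu}^A(\psi_{i,\nu})_z=(\psi_{i,\nu},M_i^A\delta_z)$ is bounded in $\nu$.
\end{proof}

\begin{lemma}\label{L2}
For all sufficiently large $\nu$ we have $\mu_{i,\nu+1}>q^{3/2}\mu_{i,\nu}$.
\end{lemma}

\begin{proof}
We omit the index $i$. For $l\ge2$ define $S_l$ by $(S_lw)_{k+l}=w_k$, $k\ge0$, all other coordinates of $S_lw$ being zero. By \eqref{form} and \eqref{hardy}, $\m(S_lw)\le Cq^{2l}\m(w)$ for finitely supported $w$. Thus $S_l$ preserves $\dom\m$.

By \eqref{row}, the vector $q^{-2l}MS_lw-S_lMw$ is supported at the points $l-1$ and $l$. Its two entries are linear combinations of the finitely many $w_z$ with $k(z)\le0$, with coefficients independent of $l$. In particular, $S_l$ preserves $\dom M$.

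Suppose that $\mu=\mu_\nu$ is large and $\mu_{\nu+1}\le q^{3/2}\mu$. Let $\bar\mu$ and $\delta$ be the midpoint and the half-length of $[\mu,q^{3/2}\mu]$. For a unit vector $w$ in the span of $\psi_\nu$ and $\psi_{\nu+1}$, estimate \eqref{decay} gives $\|S_lw\|=1+O(\mu^{-2})$ and
\[
\|(q^{-2l}M-\bar\mu)S_lw\|\le\delta+O(\mu^{-2})\le(\delta+1)\|S_lw\|,
\]
uniformly in $l$. Hence $M$ has at least two eigenvalues in each of the intervals
\[
q^{2l}[\mu-1,\ q^{3/2}\mu+1],\qquad l\ge2 .
\]
For large $\mu$ these intervals are disjoint. Therefore $\mu_{2l-2}=O(q^{2l})$ as $l\to\infty$, contrary to \eqref{growth}.
\end{proof}

To treat all junctions of cells in the same way, put
\[
\widetilde O^{r+1}=\widetilde O^1,\qquad M_{r+1}=q^2M_1,\qquad\mu_{r+1,\nu}=q^2\mu_{1,\nu},\qquad\psi_{r+1,\nu}=\psi_{1,\nu}.
\]
Define $\mathcal T_i\colon l_2(\widetilde O^i)\to l_2(\widetilde O^{i+1})$ by
\[
(\mathcal T_iw)_k=w_k\quad(i<r),\qquad(\mathcal T_rw)_k=w_{k+1},\qquad k\ge0,
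\]
with zero coordinates off the ray. We call the pairs $(i,\nu)$, $1\le i\le r$, \emph{labels}. Let $\Theta$ be the matrix indexed by labels with entries
\[
\Theta_{(i+1,\nu'),(i,\nu)}=\Bigl(\frac{\mu_{i+1,\nu'}}{\mu_{i,\nu}}\Bigr)^{1/4}(\mathcal T_i\psi_{i,\nu},\psi_{i+1,\nu'}),\qquad i=1,\dots,r,
\]
and all other entries zero. Here the row index $(r+1,\nu')$ stands for the label $(1,\nu')$.

\begin{lemma}\label{L3}
The labels can be numbered by $n\in\mathbb N$, and the signs of the eigenvectors can be chosen, so that
\begin{equation}\label{chain}
\Theta_{nn'}=\delta_{n+1,n'}+E_{nn'},\qquad|E_{nn'}|\le C_A(\mu_n\mu_{n'})^{-A}\quad\text{for every }A\in\mathbb N .
\end{equation}
Here $\mu_n$ is the eigenvalue with the $n$-th label.
\end{lemma}

\begin{proof}
By \eqref{form} and \eqref{hardy}, $\mathcal T_i$ maps the form domain of $M_i$ into that of $M_{i+1}$. By \eqref{row}, the matrix $M_{i+1}\mathcal T_i-\mathcal T_iM_i$ has finitely many nonzero entries. Hence $\mathcal T_i\dom M_i\subset\dom M_{i+1}$. The operators $I-\mathcal T_i^*\mathcal T_i$ and $I-\mathcal T_i\mathcal T_i^*$ are projections onto finitely many coordinates.

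Fix $i$ and write $\mu=\mu_{i,\nu}$, $\mu'=\mu_{i+1,\nu'}$ and $t_{\nu'\nu}=(\mathcal T_i\psi_{i,\nu},\psi_{i+1,\nu'})$. The facts just listed and \eqref{decay} give, for every $A$,
\begin{equation}\label{three}
(\mu'-\mu)t_{\nu'\nu}=O\bigl((\mu\mu')^{-A}\bigr),\qquad\sum_{\nu'}t_{\nu'\nu}^2=1+O(\mu^{-A}),\qquad\sum_\nu t_{\nu'\nu}^2=1+O(\mu'^{-A}).
\end{equation}
Call $\nu$ and $\nu'$ \emph{partners} if $|\mu'-\mu|<1$. For all other pairs $t_{\nu'\nu}=O((\mu\mu')^{-A})$. By \eqref{growth} and the last two relations in \eqref{three}, every large $\nu$ and every large $\nu'$ has a partner. By Lemma \ref{L2} it is unique. So partnership is a bijection between two cofinite subsets of $\mathbb N$. For partners, \eqref{three} gives
\[
t_{\nu'\nu}=\pm1+O(\mu^{-A}),\qquad\mu'-\mu=O(\mu^{-A}).
\]

Start from a label $(1,\nu')$ with large $\nu'$, regarded as $(r+1,\nu')$, and pass to the partner $r$ times, each time lowering the first index. We arrive at a label $(1,\nu)$ with $|\mu_{1,\nu}-q^2\mu_{1,\nu'}|<r$. Lemma \ref{L2} gives $\mu_{1,\nu'+2}>q^3\mu_{1,\nu'}$, so $\nu=\nu'+1$.

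Continuing in this way, we obtain one sequence that contains all but finitely many labels, each exactly once. Number the omitted labels first, and then follow this sequence. Along it, choose the signs successively so that $\Theta_{n,n+1}>0$. The estimates above prove \eqref{chain} for all but finitely many entries. The remaining ones are absorbed in $C_A$.
\end{proof}

For the label $n=(i,\nu)$ put $l_n=|F_i|\mu_n^{-1/2}$, so that $\sum_nl_n=L$. Let
\[
x_n=\sum_{n'>n}l_{n'},\qquad I_n=(x_n,x_{n-1}).
\]
Thus $x_0=L$ and $x_n\downarrow0$. Denote by $\mathcal F_E$ the space of bounded functions $f$ on $(0,L)$ that belong to $W_2^1(I_n)$ for every $n$, have piecewise derivative $f'\in L_2(0,L)$, and satisfy
\begin{equation}\label{jump}
f(x_n+0)-f(x_n-0)=\sum_{n'}E_{nn'}f(x_{n'-1}-0),\qquad n\ge1 .
\end{equation}
We regard $\mathcal F_E$ as a subspace of $L_2(0,L)$ with the form $\mathfrak d(f)=\int_0^Lf'^2\,dx$.

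\begin{lemma}\label{L4}
There is $n_0$ such that
\[
\lambda_{n-n_0}(\mathfrak d,\mathcal F_E)\le\lambda_n^0\le\lambda_{n+n_0}(\mathfrak d,\mathcal F_E),\qquad n>n_0 .
\]
\end{lemma}

\begin{proof}
To a function $y$ on $\widetilde\Gamma$ assign the vector function
\[
Y_z(s)=\sqrt{\alpha(z)}\,q^{-k(z)/2}y(z(s)),\qquad s\in F_i,\quad z\in\widetilde O^i .
\]
Then $q^{k(z)}Y_z'(s)=\sqrt{\alpha(z)}\,q^{-k(z)/2}y'(z(s))$. For $y\in\mathcal W$, changing the variable in each cell gives
\begin{equation}\label{unfold}
\|y\|^2=\sum_i\int_{F_i}\|Y(s)\|^2\,ds,\qquad\mathcal J_0(y)=\sum_i\int_{F_i}\m_i(Y'(s))\,ds .
\end{equation}

Let $\mathcal G$ be the Hilbert space of functions on $\widetilde\Gamma$ that corresponds to $\bigoplus_iL_2(F_i;\dom\m_i)$ under the rule $y'\mapsto Y'$. Its squared norm is the last sum in \eqref{unfold}. Finitely supported vectors are dense in $\dom\m_i$, so $L_2(\widetilde\Gamma)$ is dense in $\mathcal G$. Since $\sum_kq^{-k/2}\sqrt{1+k}<\infty$, estimate \eqref{hardy} shows that $\mathcal G$ embeds continuously in $L_1(\widetilde\Gamma)$.

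Let $\mathcal Z$ consist of the functions $y$ with $y'\in\mathcal G$ that are absolutely continuous on $[0,\tau]$ and, separately, on each of the finitely many remaining cells of $\widetilde\Gamma$. Formula \eqref{unfold} extends $\mathcal J_0$ to $\mathcal Z$. We consider two subspaces of finite codimension in $\mathcal Z$.

The first, $\mathcal W_1$, consists of the functions that are continuous on $\widetilde\Gamma$ and vanish at $o$ and at all points $\theta t^*$. Differentiation identifies $\mathcal W_1$ with the subspace of $\mathcal G$ on which the integrals over the paths $[o,\theta t^*]$ vanish. This subspace is closed and has finite codimension, and $\mathcal W$ corresponds to its intersection with $L_2$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. Since also $\|y\|\le C\|y'\|_{L_1}$ on $\mathcal W_1$, we get $\lambda_n(\mathcal J_0,\mathcal W_1)=\lambda_n^0$.

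The second, $\mathcal Y$, consists of the functions that vanish at the initial point of each cell outside $[0,\tau]$. It corresponds exactly to the vector functions with $Y\in W_2^1(F_i;l_2)$ and $Y'\in L_2(F_i;\dom\m_i)$ for all $i$, and with
\begin{equation}\label{match}
Y(s_i+0)=\mathcal T_iY(s_i-0)\quad(1\le i<r),\qquad Y(s_0+0)=q^{1/2}\mathcal T_rY(s_r-0).
\end{equation}
Indeed, off the ray \eqref{match} is the vanishing condition. On the ray it expresses continuity of $y$ on $(0,\tau)$, which together with $y'\in L_1$ gives absolute continuity on $[0,\tau]$.

For $n=(i,\nu)$ define $f$ on $I_n$ by
\[
f\bigl(x_n+\mu_n^{-1/2}(s-s_{i-1})\bigr)=\mu_n^{1/4}\,(Y(s),\psi_{i,\nu}),\qquad s\in F_i .
\]
The map $y\mapsto f$ is unitary onto $L_2(0,L)$ and takes $\mathcal J_0$ to $\mathfrak d$. Conditions \eqref{match} become
\[
f(x_n+0)=\sum_{n'}\Theta_{nn'}f(x_{n'-1}-0),
\]
which is \eqref{jump}.

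Boundedness of $f$ is automatic. From $f,f'\in L_2$ we get $f(x_{n-1}-0)=O(l_n^{-1/2})=O(\mu_n^{1/4})$. By \eqref{chain} and \eqref{growth}, the jumps \eqref{jump} are then summable, so $f$ has bounded variation. Thus $\mathcal Y$ is mapped onto $\mathcal F_E$. It remains to apply \eqref{codim} to $\mathcal W_1\subset\mathcal Z$ and $\mathcal Y\subset\mathcal Z$.
\end{proof}

\section{Asymptotics of the eigenvalues on a tree}

\begin{lemma}\label{L5}
If $\sum_{n,n'}|E_{nn'}|<\infty$, then $\sqrt{\lambda_n(\mathfrak d,\mathcal F_E)}=\pi n/L+O(1)$.
\end{lemma}

\begin{proof}
By \eqref{codim}, we may replace finitely many rows of $E$ by zero and assume that $\sum|E_{nn'}|\le1/10$. Functions in $\mathcal F_E$ have bounded variation, and we may also impose the condition $f(+0)=0$.

Let $g=f'$, let $d_n$ be the jump of $f$ at $x_n$, and put $u_n=\int_0^{x_{n-1}}g$. Then \eqref{jump} reads $d=E(u+\Sigma d)$, where $(\Sigma d)_n=\sum_{n'\ge n}d_{n'}$. For every $g\in L_2$ this equation has a unique solution $d\in l_1$, namely
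\[
d=Gu,\qquad G=\sum_{k\ge0}(E\Sigma)^kE,\qquad\sum_{n,n'}|G_{nn'}|\le\frac19 .
\]
Hence the admissible functions are exactly $f=K_1g$, $g\in L_2(0,L)$, where
\[
K_\gamma g(x)=\int_0^xg+\gamma\sum_{n,n'}G_{nn'}\one_{(x_n,L)}(x)\int_0^{x_{n'-1}}g,\qquad0\le\gamma\le1 .
\]
The $n$-th minimax value is therefore $s_n(K_1)^{-2}$, where $s_n(\cdot)$ denotes the $n$-th singular value. The operators $K_\gamma$ are compact and depend continuously on $\gamma$ in norm. For the operator of integration, $s_n(K_0)=L/(\pi(n-\frac12))$.

We claim that if $\omega L/\pi\in\mathbb N$, then $\omega^{-1}$ is not a singular value of any $K_\gamma$. Suppose that $f=\omega K_\gamma g$ and $g=\omega K_\gamma^*f$. Put
\[
u(x)=\omega\int_0^xg,\qquad v(x)=\omega\int_x^Lf,\qquad Z=v+\mathrm iu .
\]
Then $Z'=\mathrm i\omega Z+\mathrm i\omega\eta$, where
\[
\eta=\gamma\sum_{n,n'}G_{nn'}\bigl(v(x_n)\one_{(0,x_{n'-1})}+\mathrm i\,u(x_{n'-1})\one_{(x_n,L)}\bigr).
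\]
The integral of $\omega e^{-\mathrm i\omega x}$ over any interval has modulus at most $2$. Consequently,
\[
|e^{-\mathrm i\omega x}Z(x)-Z(0)|\le\tfrac49\max|Z|,\qquad0\le x\le L .
\]
The number $Z(0)$ is real, while $e^{-\mathrm i\omega L}Z(L)=\pm\mathrm iu(L)$ is imaginary. Taking $x=L$ gives $|Z(0)|\le\frac49\max|Z|$, and hence $\max|Z|\le\frac89\max|Z|$. So $Z=0$ and $f=g=0$, which proves the claim.

By continuity in $\gamma$, we conclude that $\pi(n-1)/L<s_n(K_1)^{-1}<\pi n/L$.
\end{proof}

We can now prove the main result for trees.

\begin{theorem}\label{T1}
Let $\mathcal L$ be the operator defined in Section 2. Its spectrum is discrete if and only if condition \textup{(D)} holds. In that case, with $L$ given by \eqref{L},
\[
\sqrt{\lambda_n}=\frac{\pi n}{L}+O(1),\qquad\text{equivalently,}\qquad N(\lambda)=\frac L\pi\sqrt\lambda+O(1).
\]
\end{theorem}

\begin{proof}
Under (D) the assertion follows from \eqref{lower} and Lemmas \ref{L4} and \ref{L5}.

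Suppose that (D) fails. Then $|\beta|\ge1$, and for some $i$ every $z\in O^i\cap\Gamma_0$ has an iterate $\theta^lz$, $l\ge0$, at which $a$ vanishes. This iterate lies off the ray, because $a_1\ne0$. For $K\in\mathbb N$ define
\[
v_k=(-\beta)^{-k}\max(1-k/K,\,0)\quad(k\ge0),\qquad v_z=-\beta_zv_{\theta z}\quad(k(z)<0).
\]
Then $v_z=0$ on $\Gamma_0$. So $v$ corresponds to a finitely supported vector $w$ on $\widetilde O^i$, with $\|w\|\ge1$ and $\m_i(w)\le1/K$.

For $\eta\in\mathring W_2^1(F_i)$, the vector function $Y=\eta w$, extended by zero outside $F_i$, represents an element of $\mathcal W$. Formula \eqref{unfold} does not require (D), and it gives $\lambda_n^0\le K^{-1}(\pi n/|F_i|)^2$. Letting $K\to\infty$, we find that $\lambda_n^0=0$ for all $n$. By \eqref{lower} the sequence $\lambda_n$ is bounded, so $\mathcal L$ has nonempty essential spectrum.
\end{proof}

The remainder in the formula for $N(\lambda)$ cannot be replaced by $o(1)$, since $N$ has integer jumps.

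On an interval the effective length can be computed. Here $m=r=1$, $\tau=q^{-1}T_1$, and $M_1$ is the Friedrichs operator $M(\beta)$ of the Jacobi matrix with diagonal entries $(1+\beta^2)q^{2k}$ and off-diagonal entries $\beta q^{2k+1}$, $k\ge0$. Its spectrum does not depend on the sign of $\beta$. For $|\beta|\le1$ put
\[
\Phi_\beta(\mu)=\sum_{n\ge0}\frac{q^{-n(n-1)}(-\mu)^n}{\prod_{j=1}^n(1-q^{-2j})(1-\beta^2q^{-2j})}.
\]
For $\beta\ne0$ this is, up to normalization and a change of variable, the Hahn--Exton Bessel function with base $q^{-2}$ and order $-\log_q|\beta|\ge0$. The zeros of $\Phi_\beta$ are positive and simple \cite{KS}, and they are exactly the eigenvalues $\mu_\nu$ of $M(\beta)$ \cite{SSt}. Since $\Phi_\beta$ is entire of order zero,
\begin{equation}\label{prod}
\Phi_\beta(\mu)=\prod_\nu(1-\mu/\mu_\nu).
\end{equation}
For $\beta=0$ this is Euler's identity.

\begin{corollary}
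On an interval $[0,T]$, formula \eqref{sharp} holds for every real $a$. With $\beta=a\sqrt q$, the effective length is
\[
L(\beta)=\frac{(q-1)T}{\pi q^2}\int_0^\infty\ln\Phi_\beta(-x^2)\,\frac{dx}{x^2}\quad(|\beta|\le1),\qquad L(\beta)=\frac{L(1/\beta)}{|\beta|}\quad(|\beta|\ge1).
\]
As a function of $|a|$, it strictly increases from $T/q$ on $[0,q^{-1/2}]$ and strictly decreases to zero on $[q^{-1/2},\infty)$.
\end{corollary}

\begin{proof}
The first formula follows from \eqref{L}, \eqref{prod} and
\[
\int_0^\infty\ln(1+x^2/\mu)\,x^{-2}\,dx=\pi\mu^{-1/2}.
\]
The second follows from $M(\beta)=\beta^2M(1/\beta)$. The coefficients of $\Phi_\beta(-x^2)$ with $n\ge1$ are positive and strictly increase with $|\beta|\le1$. This gives both monotonicity statements.
\end{proof}

Thus the coefficient excluded in Theorem \ref{T0} is exactly the one for which the spectrum on an interval is densest.

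\begin{example}
Consider a star with $a_1=0$ and $\alpha_1=1$, and let $T_j\downarrow(q-1)T_1$ for all $j\ge2$. Except on intervals $F_i$ whose total length tends to zero, $\widetilde O^i$ is the ray and
\[
M_i=\operatorname{diag}\Bigl(1+q\sum_{j\ge2}\alpha_ja_j^2,\ q^2,\ q^4,\ \dots\Bigr).
\]
On the exceptional intervals only finitely many different operators can occur. Hence
\[
L\to\frac{T_1}{q}+\Bigl(1-\frac1q\Bigr)T_1\Bigl(1+q\sum_{j\ge2}\alpha_ja_j^2\Bigr)^{-1/2}.
\]
In this limit the leading term involves the second moment of the neutral coefficient over the scenarios.
\end{example}

\section{The Weyl law for bi-Lipschitz transformations}

Let $\Omega\subset\R^d$ be a nonempty bounded open set and let $p\in\mathbb N$. We consider functions $u\colon\Omega\to\C^\varkappa$, and extend elements of $L_2(\Omega)$ by zero. Put $D=-\mathrm i\nabla$ and $P(\xi)w=(\xi^\nu w)_{|\nu|=p}\in\C^{\varkappa'}$. Thus $D^pu:=P(D)u$ lists all derivatives of order $p$.

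By a \emph{transformation} we mean a bi-Lipschitz bijection $g\colon\Omega_g\to g(\Omega_g)$ between Borel subsets of $\Omega$. It is differentiable along $\Omega_g$ almost everywhere. The formula
\[
U_gf(x)=\one_{\Omega_g}(x)\,|\det g'(x)|^{1/2}f(g(x))
\]
defines a partial isometry in $L_2$, with $U_g^*=U_{g^{-1}}$. Let $\mathfrak G$ be a finite set of transformations that contains the identity and is closed under inversion. Suppose that the operator
\[
R=\sum_{g\in\mathfrak G}A_g(x)U_g,\qquad A_g\in L_\infty(\Omega;\C^{\varkappa'\times\varkappa'}),
\]
is self-adjoint.

The boundary conditions are given by a closed subspace $V$ with $\mathring W_2^p(\Omega)\subset V\subset W_2^p(\Omega)$. If $V\ne\mathring W_2^p(\Omega)$, we assume that $\Omega$ is a finite union of Lipschitz domains with disjoint closures. We require the G\aa rding inequality
\begin{equation}\label{gard}
B_0(u):=(RD^pu,D^pu)+C_0\|u\|^2\ge c_0\|u\|_{W_2^p}^2,\qquad u\in V,
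\end{equation}
with some $c_0>0$ and $C_0$. Lower-order terms are represented by any Hermitian form $B_1$ on $V$ such that, for every $\varepsilon>0$,
\begin{equation}\label{sub}
|B_1(u)|\le\varepsilon\|u\|_{W_2^p}^2+C_\varepsilon\|u\|^2 .
\end{equation}
Let $\mathcal A_0$ and $\mathcal A$ be the self-adjoint operators in $L_2(\Omega)$ of the forms $B_0$ and $B_0+B_1$. Both have discrete spectrum.

We first construct the symbol. A \emph{word} is a finite composition $\gamma$ of elements of $\mathfrak G$, taken on its natural domain $\Omega_\gamma$. The orbit $O_x$ is the set of images of $x$ under words. Call $x\in\Omega$ \emph{regular} if the following hold:
\begin{itemize}
\item[(i)] $x$ is a Lebesgue point of all the functions $A_g$, $\one_{\Omega_g}|\det g'|^{1/2}$ and $\one_{\Omega_\gamma}$;
\item[(ii)] each word $\gamma$ defined at $x$ is differentiable at $x$ along $\Omega_\gamma$, and $\gamma'(x)=I$ if $\gamma(x)=x$.
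\end{itemize}
There are countably many words, and a Lipschitz map has derivative $I$ at almost every fixed point. So almost every point is regular. Words preserve null sets. Hence the set $X$ of points whose whole orbit is regular has full measure in $\Omega$.

Fix $x\in X$. At a density point of its domain, the derivative of a word is unique and invertible. By (ii) and the chain rule, the matrix $\Lambda_z=\gamma'(x)$ depends only on $z=\gamma(x)$, and
\[
\Lambda_x=I,\qquad\Lambda_{g(z)}=g'(z)\Lambda_z .
\]
On vector-valued functions on $O_x$ define
\[
(R_xw)_z=\sum_{g\in\mathfrak G:\ z\in\Omega_g}A_g(z)w_{g(z)},\qquad(P_\xi w)_z=P(\Lambda_z^{-\top}\xi)w_z .
\]
The operator $R_x$ is bounded in $l_2$ and preserves finite supports. The diagonal operator $P_\xi$ is taken on its maximal domain.

For $h>0$ and $z\in O_x$ introduce the unitary operator in $L_2(\R^d)$
\[
T_z^h\psi(\zeta)=|\det(h\Lambda_z)|^{-1/2}\,\psi\bigl(h^{-1}\Lambda_z^{-1}(\zeta-z)\bigr).
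\]
A family $\Psi=(\psi_z)\in L_2(\R^d;l_2(O_x))$ is called \emph{finite} if only finitely many $\psi_z$ are nonzero. It is called a \emph{test family} if, in addition, all $\psi_z\in C_0^\infty$. For a finite family put $J_h\Psi=\sum_zT_z^h\psi_z$. For a test family and small $h$ we have $J_h\Psi\in C_0^\infty(\Omega)$ and
\begin{equation}\label{deriv}
h^pD^pJ_h\Psi=J_h\mathcal P\Psi,\qquad(\mathcal P\Psi)_z:=P(\Lambda_z^{-\top}D)\psi_z .
\end{equation}
The Fourier transform $\hat\psi(\xi)=\int e^{-\mathrm iy\cdot\xi}\psi(y)\,dy$ turns $\mathcal P$ into multiplication by $P_\xi$.

\begin{lemma}\label{L6}
For finite families $\Psi$ and $\Psi'$, as $h\to0$,
\[
(J_h\Psi,J_h\Psi')\to(\Psi,\Psi'),\qquad\|RJ_h\Psi-J_hR_x\Psi\|\to0 .
\]
\end{lemma}

\begin{proof}
By density it suffices to consider test families. For small $h$ the summands belonging to different points have disjoint supports, which gives the first assertion.

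For the second, consider one summand $T_{z'}^h\psi$ and one $g\in\mathfrak G$. If $z'\notin g(\Omega_g)$, then $g(\Omega_g)$ has density zero at $z'$, and
\[
\|U_gT_{z'}^h\psi\|=\|\one_{g(\Omega_g)}T_{z'}^h\psi\|\to0 .
\]
If $z'=g(z)$, then, with $\zeta=z+h\Lambda_zy$,
\[
\bigl((T_z^h)^{-1}U_gT_{z'}^h\psi\bigr)(y)=\one_{\Omega_g}(\zeta)\Bigl|\frac{\det g'(\zeta)}{\det g'(z)}\Bigr|^{1/2}\psi\bigl(h^{-1}\Lambda_{z'}^{-1}(g(\zeta)-g(z))\bigr).
\]
These functions are uniformly bounded. They are supported in a fixed ball, because $g^{-1}$ is Lipschitz. By regularity of $z$ they converge in measure to $\psi$, and hence they converge in $L_2$. Finally, $(A_g-A_g(z))T_z^h\psi\to0$ at the Lebesgue point $z$. Summing over $g$ and $z'$ completes the proof.
\end{proof}

\begin{lemma}\label{L7}
The operator $R_x$ is self-adjoint, and
\[
(R_xP_\xi w,P_\xi w)\ge c_0\|P_\xi w\|^2,\qquad\xi\in\R^d,\quad w\in\dom P_\xi .
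\]
\end{lemma}

\begin{proof}
Symmetry follows from $R=R^*$ and Lemma \ref{L6}. For a test family $\Psi$, substitute $u=h^pJ_h\Psi$ into \eqref{gard} and let $h\to0$. By \eqref{deriv} and Lemma \ref{L6},
\[
(R_x\mathcal P\Psi,\mathcal P\Psi)\ge c_0\|\mathcal P\Psi\|^2 .
\]
Taking $\Psi=\eta w$ with finitely supported $w$ and scalar $\eta$, we get
\[
\int_{\R^d}\bigl[(R_xP_\xi w,P_\xi w)-c_0\|P_\xi w\|^2\bigr]\,|\hat\eta(\xi)|^2\,d\xi\ge0 .
\]
The expression in brackets is a polynomial in $\xi$. The inequality extends from $\eta\in C_0^\infty$ to the Schwartz class, so this polynomial is nonnegative. Finitely supported vectors form a core for $P_\xi$, and the lemma follows.
\end{proof}

\begin{definition}
The \emph{symbol} $\sigma(x,\xi)$, $x\in X$, is the nonnegative self-adjoint operator in $l_2(O_x;\C^\varkappa)$ of the closed form $(R_xP_\xi w,P_\xi w)$, $w\in\dom P_\xi$. For a bounded operator $S$ in this space, $[S]_{xx}$ denotes its diagonal $\varkappa\times\varkappa$ block at the point $x\in O_x$.
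\end{definition}

\begin{lemma}\label{L8}
Let $x\in X$ and $\eta\in L_2(\R^d;\C^\varkappa)$, and let $\chi$ be a continuous function on $[0,\infty)$ vanishing at infinity. Put $\eta_{x,h}=\one_\Omega T_x^h\eta$. Then
\[
\lim_{h\to0}\bigl(\chi(h^{2p}\mathcal A_0)\eta_{x,h},\eta_{x,h}\bigr)=\frac1{(2\pi)^d}\int_{\R^d}\bigl([\chi(\sigma(x,\xi))]_{xx}\hat\eta(\xi),\hat\eta(\xi)\bigr)\,d\xi .
\]
\end{lemma}

\begin{proof}
The functions $(\lambda+\mu)^{-1}$, $\mu>0$, span a uniformly dense subspace of the admissible $\chi$. So it suffices to treat one of them.

Put $u_h=(h^{2p}\mathcal A_0+\mu)^{-1}\eta_{x,h}$. By \eqref{gard}, both $u_h$ and $h^pD^pu_h$ are bounded in $L_2(\Omega)$. From any sequence $h\to0$ we can extract a subsequence along which, for all $z\in O_x$,
\[
(T_z^h)^{-1}u_h\rightharpoonup w_z,\qquad(T_z^h)^{-1}h^pD^pu_h\rightharpoonup w_z^1\qquad\text{weakly in }L_2(\R^d).
\]
For every finite family $\Psi$, Lemma \ref{L6} gives
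\[
\Bigl|\sum_z(w_z,\psi_z)\Bigr|=\lim|(u_h,J_h\Psi)|\le C\|\Psi\| .
\]
Hence $W=(w_z)$ belongs to $L_2(\R^d;l_2)$, and the same holds for $W^1=(w^1_z)$. Each $z$ is an interior point of $\Omega$, so $w_z^1=P(\Lambda_z^{-\top}D)w_z$ in the sense of distributions on $\R^d$. Thus $W$ lies in the maximal domain of $\mathcal P$, and $W^1=\mathcal PW$.

For a test family $\Psi$ and small $h$, the equation for $u_h$ and \eqref{deriv} give
\[
(h^pD^pu_h,RJ_h\mathcal P\Psi)+(\mu+C_0h^{2p})(u_h,J_h\Psi)=(T_x^h\eta,J_h\Psi).
\]
By Lemma \ref{L6}, in the limit
\[
(\mathcal PW,R_x\mathcal P\Psi)+\mu(W,\Psi)=(\eta,\psi_x).
\]
Test families form a core for the diagonal operator $\mathcal P$. Hence this identity holds for all $\Psi\in\dom\mathcal P$. By Lemma \ref{L7} it determines $W$ uniquely, and the Fourier transform gives
\[
\widehat W(\xi)=(\sigma(x,\xi)+\mu)^{-1}\hat\eta(\xi)\delta_x .
\]
In particular, $W$ does not depend on the subsequence. Finally, $(u_h,\eta_{x,h})\to(w_x,\eta)$, which is the assertion by Plancherel's theorem.
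\end{proof}

The following theorem is the main result for general transformations.

\begin{theorem}\label{T2}
Let $\Omega$, $V$ and $R=R^*$ be as above, and let \eqref{gard} and \eqref{sub} hold. Then the counting function of $\mathcal A$ satisfies
\[
\lim_{\lambda\to\infty}\lambda^{-d/2p}N(\lambda)=\mathcal C:=\frac1{(2\pi)^d}\int_\Omega\int_{\R^d}\tr\bigl[\one_{[0,1]}(\sigma(x,\xi))\bigr]_{xx}\,d\xi\,dx ,
\]
and $0<\mathcal C<\infty$.
\end{theorem}

\begin{proof}
By \eqref{gard}, \eqref{sub} and the minimax principle, the ratio of the $n$-th eigenvalues of $\mathcal A$ and $\mathcal A_0$ tends to $1$. So we may assume that $\mathcal A=\mathcal A_0$. Let $\lambda_n$ and $u_n$ be its eigenvalues and orthonormal eigenfunctions. Fix a continuous $\chi\ge0$ with compact support in $[0,\infty)$, and put
\[
S_h=h^d\sum_n\chi(h^{2p}\lambda_n).
\]

Let $\hat\eta$ be the indicator of the ball $|\xi|\le K$. Then $\Pi_h=\hat\eta(hD)$ is an orthogonal projection in $L_2(\R^d)$. For the basis vectors $\mathbf e_j$ of $\C^\varkappa$ we have $(u,T_x^h\eta\,\mathbf e_j)=h^{d/2}(\Pi_hu)_j(x)$. Therefore
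\begin{equation}\label{trace}
\sum_j\int_\Omega\bigl(\chi(h^{2p}\mathcal A_0)\eta_{x,h}\mathbf e_j,\eta_{x,h}\mathbf e_j\bigr)\,dx=h^d\sum_n\chi(h^{2p}\lambda_n)\,\|\Pi_hu_n\|_{L_2(\Omega)}^2 .
\end{equation}
The integrand on the left is continuous in $x$ and bounded by $\|\eta\|^2\max\chi$. By Lemma \ref{L8} its limit is measurable, and by dominated convergence both sides of \eqref{trace} tend to
\[
I(K)=\frac1{(2\pi)^d}\int_\Omega\int_{|\xi|\le K}\tr[\chi(\sigma(x,\xi))]_{xx}\,d\xi\,dx .
\]

The eigenfunctions that contribute to \eqref{trace} satisfy $\|u_n\|_{W_2^p}\le Ch^{-p}$. Their extensions by zero then satisfy
\[
\|u_n\|_{W_2^{1/4}(\R^d)}\le Ch^{-1/4}.
\]
For $V=\mathring W_2^p$ this is the interpolation inequality. In the Lipschitz case one first applies an extension operator bounded in both $L_2$ and $W_2^p$, and then uses that multiplication by $\one_\Omega$ is bounded in $W_2^{1/4}(\R^d)$.

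Hence $\|u_n-\Pi_hu_n\|\le CK^{-1/4}$, with $C$ independent of $h$, $n$ and $K$. It follows that
\[
1-CK^{-1/4}\le\|\Pi_hu_n\|_{L_2(\Omega)}\le1 .
\]
For large $K$ we obtain
\[
I(K)\le\liminf_{h\to0}S_h\le\limsup_{h\to0}S_h\le(1-CK^{-1/4})^{-2}I(K).
\]
Letting $K\to\infty$ shows that $S_h\to I(\infty)<\infty$.

Now choose $\chi$ with $\one_{[0,1]}\le\chi\le\one_{[0,1+\varepsilon]}$. Since $\sigma(x,t\xi)=t^{2p}\sigma(x,\xi)$, the inner integral in $I(\infty)$ lies between the inner integral in $\mathcal C$ and $(1+\varepsilon)^{d/2p}$ times the latter. As $\varepsilon$ is arbitrary, the inner integral in $\mathcal C$ is measurable in $x$. Moreover,
\[
\mathcal C\le I(\infty)\le(1+\varepsilon)^{d/2p}\mathcal C,\qquad h^dN(h^{-2p})\le S_h\le h^dN\bigl((1+\varepsilon)h^{-2p}\bigr).
\]
Letting $h\to0$ and then $\varepsilon\to0$ gives the asymptotic formula with $\mathcal C<\infty$.

Finally, $B_0(u)\le C\|u\|^2_{W_2^p}$. A cube in $\Omega$ carries at least $C^{-1}h^{-d}$ disjointly supported copies of a fixed bump function scaled by $h$. On their span $B_0(u)\le Ch^{-2p}\|u\|^2$. Hence $\mathcal C>0$.
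\end{proof}

\begin{example}
Let $q^{-1}\Omega\subset\Omega$, and consider on $\mathring W_2^1(\Omega)$ a form with a contraction, of the kind studied in \cite{R1,R2}:
\[
\int_{\R^d}\bigl|\nabla u(x)+a(\nabla u)(q^{-1}x)\bigr|^2dx,\qquad a\in\R .
\]
Put $\beta=aq^{d/2}$ and $g(x)=q^{-1}x$. Then $R=(1+\beta^2)I+\beta(U_g+U_g^*)$, and \eqref{gard} holds if $|\beta|\ne1$.

The shell $q^{-k}(\Omega\setminus q^{-1}\Omega)$ has volume $q^{-kd}(1-q^{-d})|\Omega|$. A point $x$ of this shell occupies position $k$ in its orbit, and $\sigma(x,\xi)=q^{-2k}|\xi|^2M(\beta)$. Summing over $k\ge0$, we obtain
\[
\mathcal C=\frac{\omega_d|\Omega|}{(2\pi)^d}\,(1-q^{-d})\Tr M(\beta)^{-d/2},
\]
where $\omega_d$ is the volume of the unit ball. For $d=2$ and $|a|<q^{-1}$, formula \eqref{prod} gives $\Tr M(\beta)^{-1}=-\Phi_\beta'(0)$. Therefore
\[
N(\lambda)\sim\frac{|\Omega|}{4\pi(1-a^2)}\,\lambda .
\]
\end{example}

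\begin{remark}
A finite graph fits into Theorem \ref{T2}. One takes for $\Omega$ a union of separated intervals, includes the vertex conditions in $V$, and absorbs the weights $\alpha_j$ into the unknown. Products $U_g^*A(x)U_{\tilde g}$ again have the form $\tilde A(x)U_{\tilde g\circ g^{-1}}$. So the theorem gives the leading term for coercive damping problems of any order on finite trees, with bounded measurable matrix coefficients and finitely many delayed arguments, each bi-Lipschitz on finitely many pieces. This includes incommensurable constant or proportional delays.
\end{remark}

\begin{remark}
Some regularity of the transformations is necessary. Let $Q$ be the unit square and $g$ an invertible measure-preserving map of $Q$. Consider the form
\[
\|\nabla u_1\|^2+\|\nabla u_2\|^2+\operatorname{Re}\bigl(\nabla u_1,(\nabla u_2)\circ g\bigr),\qquad u_1,u_2\in\mathring W_2^1(Q),
\]
regarded as a scalar form on two copies of $Q$. It is coercive uniformly in $g$. If $g$ is piecewise affine with constant derivative $\Lambda$, Theorem \ref{T2} gives
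\[
\mathcal C=\frac1{8\pi^2}\int_{|\xi|=1}\frac{1+|\Lambda^{-\top}\xi|^{-2}}{1-\frac14\cos^2\angle(\xi,\Lambda^{-\top}\xi)}\,dS(\xi).
\]
The integral of the numerator is $4\pi$, because $|\det\Lambda|=1$. Hence $\mathcal C$ is strictly larger for $\Lambda=I$ than for $\Lambda=\operatorname{diag}(2,\frac12)$.

The maps $g$ form a Polish group in the topology of strong convergence of $U_g$, and permutations of dyadic squares are dense in it \cite{Ha}. So are their compositions with the baker's map. Thus each of the two values of $\mathcal C$ occurs on a dense set. Every eigenvalue is continuous in $g$, since strong convergence of $U_g$ and compactness of the embedding $\mathring W_2^1\subset L_2$ imply norm convergence of the inverse operators. By Baire's theorem, for a generic $g$ both values are limit points of $n/\lambda_n$. For such $g$ the Weyl limit does not exist.
\end{remark}

\end{document}
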